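\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathscr G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\title{The worst-case rate of SAA with AMIS for VC-type integrands and an integral test for the asymptotics of its optimal value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
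We determine the trade-off between continuity of the integrand and integrability of the weights in sample average approximation (SAA) with adaptive multiple importance sampling (AMIS). The integrands are bounded and of VC type, with dimension and entropy exponent of order $m$. They have a modulus of continuity $\varpi$ that decays more slowly than $(\log\frac1r)^{-1/2}$ in a quantitative sense; $\varpi\equiv1$ is allowed. The weights satisfy $E[W_i^2\varphi(W_i)]\le K$ for a fixed $K\ge2$. For large $n/m$, the worst-case expected uniform error and the worst-case bias of the optimal value both have order
\[
\sqrt{\frac mn\,\Lambda\Big(\frac nm\Big)},\qquad \Lambda(t)=\int_1^t\frac{\varpi^2(1/s)}{s\,\varphi(s)}\dd s .
\]
The classical limit law of the optimal value holds for all such problems and all such samplers with $L_1$-convergent weight functions if and only if $\Lambda(\infty)<\infty$. Under polynomial growth at a unique minimizer, the exact condition becomes $\varpi^2(1/t)\log t/\varphi(t)\to0$. Nonadaptive sampling needs neither condition.
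\end{abstract}

\noindent\textbf{Key words.} sample average approximation, adaptive multiple importance sampling, lower bound, central limit theorem, integral test.

\noindent\textbf{AMS subject classifications.} 90C15, 60F17, 65C05

\section{Introduction}
Let $\mu$ be a probability measure on $\Theta\subset\mathbb R^r$, let $\X$ be compact, and consider
\begin{equation}\label{prob}
\min_{x\in\X}\Big\{f(x):=\int_\Theta g(x,\theta)\,\mu(\mathrm d\theta)\Big\},\qquad |g|\le1 .
\end{equation}
Up to a constant factor, every objective $\int F(x,\theta)\dd\theta$ with an integrable envelope $\bar F\ge|F|$ has this form: take $g=F/\bar F$ and $\mu$ proportional to $\bar F\dd\theta$.

In adaptive importance sampling, $\theta_i$ is drawn from a $\mu$-density $\psi_i$ chosen after $\theta_1,\dots,\theta_{i-1}$ have been seen. One then solves
\begin{equation}\label{saa}
\min_{x\in\X}\Big\{f_n(x):=\frac1n\sum_{i=1}^nW_i\,g(x,\theta_i)\Big\},\qquad W_i:=\frac1{\psi_i(\theta_i)} .
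\end{equation}
Following \cite{FMSW,ZL}, we call \eqref{saa} SAA with AMIS. Past samples are not reweighted, in contrast to the original algorithm of \cite{CMMR}. We write $\vartheta$ and $\vartheta_n$ for the infima in \eqref{prob} and \eqref{saa}, and $\T$ for the solution set of \eqref{prob}.

Feng et al.\ \cite{FMSW} established consistency of \eqref{saa}. Zhang and Li \cite{ZL} went on to study uniform exponential convergence and the limit law
\begin{equation}\label{law}
\sqrt n\,(\vartheta_n-\vartheta)\toD\inf_{x\in\T}Y(x),
\end{equation}
where $Y$ is a centered Gaussian process. Their two sets of hypotheses lie at opposite extremes. For exponential convergence the modulus of continuity is arbitrary, but the weighted summands are bounded. For \eqref{law} the integrand is Lipschitz, and the weighted Lipschitz coefficient is subject to second moment conditions. This suggests a question. If the integrand has only a rough modulus of continuity, or none, how integrable must the weights be for the rate $n^{-1/2}$ and the law \eqref{law} to survive?

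For independent samples and integrands of Vapnik--Chervonenkis (VC) type, there is nothing to trade. Shapiro \cite{Sh} proved \eqref{law} for Lipschitz integrands. Nguyen, Westerhout and Guo \cite{NWG} treat discontinuous VC-subgraph integrands, and a square integrable envelope still suffices.

For adaptive samples, the results known to us are sufficient conditions. Delyon and Portier \cite{DP} proved a central limit theorem (CLT) for fixed integrands. Nishiyama \cite{Ni} extended the Jain--Marcus and bracketing CLTs to martingales, and He et al.\ \cite{HJLF} built on his conditions for root finding and quantile estimation. Bibaut et al.\ \cite{Bi} and Zhan et al.\ \cite{ZRAZ} obtained uniform error bounds in terms of deterministic upper bounds on the weights. For general martingales, even half-lines can violate the uniform law of large numbers \cite{RST}. That example does not answer the question, because in \eqref{saa} the conditional mean of every summand is the fixed function $f$.

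We answer the question for VC-type integrands with a modulus $\varpi$ satisfying the roughness condition \eqref{rough}, and for weights with $E[W_i^2\varphi(W_i)]\le K$. With $\Lambda$ as in the abstract, the results are the following.

\textbf{(i)} For large $n/m$, the worst-case expected uniform error and the worst-case bias of $\vartheta_n$ have order $\sqrt{m\Lambda(n/m)/n}$, with constants independent of $m$ and $n$ (Theorem \ref{thm:rate}). With second moments only and no continuity, this is $\sqrt{m\log(n/m)/n}$. Without adaptivity the error is $O(\sqrt{m/n})$.

\textbf{(ii)} Among samplers whose weight functions $1/\psi_i$ converge in $L_1$, the law \eqref{law} always holds if and only if $\Lambda(\infty)<\infty$ (Theorem \ref{thm:test}). When the integral diverges, we construct a one-dimensional problem with a unique minimizer, and a sampler whose weights have conditional variance tending to zero, such that $\sqrt n(\vartheta_n-\vartheta)\to-\infty$ in probability. In particular, an $L^2\log L$ bound on the weights is not enough for discontinuous integrands, whereas an $L^2(\log L)^{1+\varepsilon}$ bound is.

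\textbf{(iii)} For the same samplers, polynomial growth at a unique minimizer lowers the threshold. The exact condition is then $\varpi^2(1/t)\log t/\varphi(t)\to0$ (Theorem \ref{thm:growth}).

Several ingredients come from elsewhere. Binary search over thresholds goes back to Littlestone \cite{Li}. Haghtalab, Roughgarden and Shetty \cite{HRS} use it for lower bounds against adversaries with bounded densities. For upper bounds they combine a finite net with a coupling to independent samples; see also \cite{BDGR}. Averaging out the randomness of a rejection step is a device from \cite{CR}. The new step in our lower bound is a search that undersamples smaller and smaller cells, with the sample divided among the scales according to $\varphi$ and $\varpi$. It is matched by cutting the weights into doubly exponential layers and comparing each layer with an independent sample.

Section \ref{sec2} fixes notation and recalls two maximal inequalities. Section \ref{sec3} determines the rate, Section \ref{sec4} treats the limit law, and Section \ref{sec5} concludes.

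\section{Notation and Preliminaries}\label{sec2}
\subsection{Basic Notation}
We write $g_x=g(x,\cdot)$, $\|\cdot\|_2$ for the norm of $L_2(\mu)$, and $d(x,y)=\|g_x-g_y\|_2$. The least number of $L_2(\nu)$-balls of radius $\varepsilon$ that cover a class $\mathcal H$ is $N(\varepsilon,\mathcal H,L_2(\nu))$. Weak convergence in $\ell^\infty(\X)$ and outer probabilities are understood as in \cite{VW}.

A number $K\ge2$ and two functions are fixed throughout. The function $\varphi:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing, with $\varphi(1)=1$. The function $\varpi:(0,1]\to(0,1]$ is nondecreasing, $\varpi(1)=1$, and $\varpi(r)/r$ is nonincreasing. Moreover, for some $c_0>0$ and $0\le\beta<\frac12$,
\begin{equation}\label{rough}
\varpi(r^s)\ge c_0\,s^{-\beta}\,\varpi(r),\qquad 0<r\le1,\ s\ge1 .
\end{equation}
Examples are $\varpi\equiv1$ and $\varpi(r)=(1+\log\frac1r)^{-\beta}$. Every such $\varpi$ is continuous and subadditive, and satisfies
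\begin{equation}\label{modfacts}
\varpi(r)\ge r,\qquad \varpi(r/2)\ge\varpi(r)/2,\qquad \varpi^2(4^{-k})\ge c\,k^{-2\beta}\ge c/k\quad(k\ge1).
\end{equation}
Here and below, $c$, $C$ and $n_0$ are positive constants that depend only on $\varphi$, $\varpi$ and $K$. They may change from line to line.

For $t\ge1$ put
\[
q(t)=\frac{\varpi^2(1/t)}{\varphi(t)},\qquad\lambda(t)=q(t)\log t,\qquad\Lambda(a,b)=\int_a^bq(t)\frac{\mathrm dt}t,\qquad\Lambda(t)=\Lambda(1,t).
\]
Since $q$ is nonincreasing and at most $1$,
\begin{equation}\label{Lfacts}
\lambda(t)\le2\Lambda(\sqrt t,t),\qquad \Lambda(4^k,4^{k+1})\le q(4^k)\log4,\qquad \Lambda(t)\le\tfrac52\Lambda(t^{2/5})\le\log t .
\end{equation}

\subsection{Two Maximal Inequalities}
The first inequality rests on the exponential supermartingale of Bercu and Touati \cite{BT}. We include the short argument.

\begin{lemma}\label{lem:finite}
For $j=1,\dots,N$, let $M^j=\sum_{i\le n}\xi_i^j$ be a sum of square integrable martingale differences for a filtration $\{\G_i\}$. Suppose that a random variable $\Sigma$ satisfies $\sum_i\big((\xi_i^j)^2+E[(\xi_i^j)^2\mid\G_{i-1}]\big)\le\Sigma$ for every $j$. Then $E\max_j|M^j|\le\sqrt{2E[\Sigma]\log(2N)}$.
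\end{lemma}

\begin{proof}
For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence, for $\xi=\xi_i^j$ and real $s$,
\[
E\big[e^{s\xi-s^2\xi^2/2}\mid\G_{i-1}\big]\le e^{s^2E[\xi^2\mid\G_{i-1}]/2}.
\]
Iterating gives $E\exp(\pm sM^j-s^2\Sigma/2)\le1$. Sum over $j$ and both signs, and apply Jensen's inequality. For $s>0$ this yields $sE\max_j|M^j|-s^2E[\Sigma]/2\le\log(2N)$. It remains to optimize $s$.
\end{proof}

The second is \cite[Corollary 5.1]{CCK} for a constant envelope.

\begin{lemma}\label{lem:iid}
Let $Z_1,\dots,Z_n$ be independent and identically distributed (iid). Let $\mathcal H$ be a countable class with $|h|\le U$ and $Eh^2(Z_1)\le s^2$ for all $h\in\mathcal H$, where $0<s\le U$. Suppose that $N(\varepsilon U,\mathcal H,L_2(\nu))\le(A/\varepsilon)^v$ for all $0<\varepsilon\le1$ and all probability measures $\nu$, where $A\ge e$ and $v\ge1$. Then, with an absolute constant $C$,
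\[
E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^n\big(h(Z_i)-Eh(Z_i)\big)\Big|\le C\Big(s\sqrt{nv\log\frac{AU}s}+vU\log\frac{AU}s\Big).
\]
\end{lemma}

\section{The Worst-Case Convergence Rate of SAA with AMIS}\label{sec3}
A \emph{sampler} is a sequence $\{\theta_i\}$, with natural filtration $\{\G_i\}$, such that $\theta_i$ has a conditional $\mu$-density $\psi_i>0$ given $\G_{i-1}$. Its weight functions are $w_i=1/\psi_i$, so that $W_i=w_i(\theta_i)$. If $h$ is a bounded or nonnegative function determined by $\G_{i-1}$, then
\begin{equation}\label{unbiased}
E[W_ih(\theta_i)\mid\G_{i-1}]=\int h\dd\mu .
\end{equation}
The upper bounds use the sampling law only through \eqref{unbiased}. They therefore also allow samples outside $\Theta$ with weight zero, as in \cite{ZL}.

\begin{assumption}\label{ass:g}
The set $\X\subset[0,1]^m$ is compact, $|g|\le1$, and the following hold.

\noindent\textbf{(G1)} The map $x\mapsto g_x$ is continuous into $L_2(\mu)$. There is a countable set $\X_0\subset\X$ such that every $g_x$ is the pointwise limit of a sequence from $\{g_y:y\in\X_0\}$.

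\noindent\textbf{(G2)} $N(\varepsilon,\{g_x:x\in\X\},L_2(\nu))\le(3/\varepsilon)^{2m}$ for all $0<\varepsilon\le1$ and all probability measures $\nu$.

\noindent\textbf{(G3)} $|g(x,\theta)-g(y,\theta)|\le2\varpi(\|x-y\|_\infty)$ for all $x\ne y$ and all $\theta$.
\end{assumption}

\begin{assumption}\label{ass:w}
$E[W_i^2\varphi(W_i)]\le K$ for every $i$.
\end{assumption}

By (G1), suprema over $\X$ may be taken over $\X_0$. Condition (G2) is what we mean by VC type. After enlarging $m$, it holds for every bounded VC-subgraph class \cite[Theorem 2.6.7]{VW} and for every integrand that is uniformly Lipschitz in $x$. Condition (G3) is void when $\varpi\equiv1$.

We start with the upper bound. For $0\le a<b\le\infty$, define the layer
\[
M^{a,b}(h)=\sum_{i=1}^n\Big(W_ih(\theta_i)\one_{\{a<W_i\le b\}}-\int h\one_{\{a<w_i\le b\}}\dd\mu\Big)
\]
and put $v(a,b)=\sum_{i\le n}E[W_i^2\one_{\{a<W_i\le b\}}]$. Thus $S_n(x):=n(f_n(x)-f(x))=M^{0,\infty}(g_x)$.

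\begin{lemma}\label{lem:reject}
Suppose Assumption \ref{ass:g} holds. Let $2\le b<\infty$, $0\le a<b$, $0<\delta\le1/b$ and $\delta\le U\le2$. Let $\mathcal H$ be a countable set of differences $h=g_x-g_y$ with $|h|\le U$ and $\|h\|_2\le\delta$. Then
\[
E\sup_{h\in\mathcal H}|M^{a,b}(h)|\le C\Big(\delta\sqrt{nmb\log(1/\delta)}+mbU\log(1/\delta)\Big).
\]
\end{lemma}

\begin{proof}
Add a point $\partial$ to $\Theta$ and set $h(\partial)=0$. Let $A_i=\{\theta:a<w_i(\theta)\le b\}$. We define $Z_i$ using auxiliary randomness that is independent of the sampler and independent across $i$. Toss a fair coin. On heads, put $Z_i=\theta_i$ with probability $\one_{A_i}(\theta_i)W_i/b$. On tails, draw $\theta_i'\sim\mu$ and put $Z_i=\theta_i'$ with probability $\one_{\Theta\setminus A_i}(\theta_i')/b$. In all other cases put $Z_i=\partial$.

Condition on everything before step $i$. By \eqref{unbiased}, $Z_i$ falls in a set $D\subset\Theta$ with probability
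\[
\frac{\mu(D\cap A_i)}{2b}+\frac{\mu(D\setminus A_i)}{2b}=\frac{\mu(D)}{2b}.
\]
Hence the $Z_i$ are iid. On the other hand,
\[
2b\,E[h(Z_i)\mid\G_n]=W_ih(\theta_i)\one_{A_i}(\theta_i)+\int_{\Theta\setminus A_i}h\dd\mu .
\]
Subtracting $2bEh(Z_i)=\int h\dd\mu$ and summing, we obtain
\[
M^{a,b}(h)=2b\,E\Big[\sum_{i=1}^n\big(h(Z_i)-Eh(Z_i)\big)\Bigm|\G_n\Big].
\]
By (G2), $N(\varepsilon,\mathcal H,L_2(\nu))\le(12/\varepsilon)^{4m}$ for $\varepsilon\le2$. Now apply Jensen's inequality and Lemma \ref{lem:iid}, with $v=4m$, $A=12/U$ and $s=\delta/\sqrt{2b}$. Since $2\le b\le1/\delta$, we have $\log(AU/s)\le C\log(1/\delta)$.
\end{proof}

\begin{lemma}\label{lem:layer}
Suppose Assumptions \ref{ass:g} and \ref{ass:w} hold. For $4\le b<\infty$ and $0\le a<b$,
\begin{align}
E\sup_x|M^{a,b}(g_x)|&\le C\Big(\varpi(\tfrac1b)\sqrt{m\,v(a,b)\log b}+\sqrt{nm}\,b^{-1/4}+mb\,\varpi(\tfrac1b)\log b\Big),\label{layer1}\\
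E\sup_x|M^{b,\infty}(g_x)|&\le C\Big(\varpi(\tfrac1b)\sqrt{m\,v(b,\infty)\log b}+\varpi(\tfrac1b)\frac{v(b,\infty)}b\Big).\label{layer2}
\end{align}
\end{lemma}

\begin{proof}
Let $M$ be either layer, let $v$ be the corresponding $v(a,b)$ or $v(b,\infty)$, and let $\widetilde W_i$ be $W_i$ times the indicator of the layer. For $N$ functions bounded by $U$, Lemma \ref{lem:finite} applies with $\Sigma=U^2\sum_i(2\widetilde W_i^2+3E[\widetilde W_i^2\mid\G_{i-1}])$. It gives
\begin{equation}\label{finite}
E\max_h|M(h)|\le U\sqrt{10v\log(2N)} .
\end{equation}

For $t\ge2$, intersect a partition of $\X$ by $\lceil t\rceil^m$ equal cubes with a partition into at most $(6t)^{2m}$ sets of $d$-diameter at most $1/t$. Choosing one point in each nonempty piece gives a map $\tau_t:\X\to\X$ with at most $t^{10m}$ values such that
\[
\|x-\tau_tx\|_\infty\le1/t,\qquad d(x,\tau_tx)\le1/t .
\]
Let $t_j=b^{2^{-j}}$ for $0\le j\le J$, where $t_J\in[2,4)$, and write $x_j=\tau_{t_j}x$. Then
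\[
g_x=(g_x-g_{x_0})+\sum_{j=0}^Jh_{j,x},\qquad h_{j,x}=g_{x_j}-g_{x_{j+1}}\ \ (j<J),\qquad h_{J,x}=g_{x_J}.
\]
As $x$ varies, $h_{j,x}$ runs through at most $t_j^{20m}$ functions. For $j<J$, (G3) gives $|h_{j,x}|\le4\varpi(1/t_{j+1})$. Also $|h_{J,x}|\le1\le4\varpi(1/t_J)$. By \eqref{rough}, $|h_{j,x}|\le C2^{\beta j}\varpi(1/b)$ in both cases. Hence \eqref{finite} and $\beta<\frac12$ yield
\[
\sum_{j=0}^JE\sup_x|M(h_{j,x})|\le C\varpi(\tfrac1b)\sum_{j\ge0}2^{\beta j}\sqrt{vm2^{-j}\log b}\le C\varpi(\tfrac1b)\sqrt{mv\log b}.
\]
The remainder $g_x-g_{x_0}$ is bounded by $U=2\varpi(1/b)$ and has $L_2(\mu)$-norm at most $\delta=1/b$. For \eqref{layer1}, apply Lemma \ref{lem:reject} and use $\sqrt{\log b/b}\le Cb^{-1/4}$. For \eqref{layer2}, the remainder contributes at most $2U\sum_iE\widetilde W_i\le2Uv/b$.
\end{proof}

From now on, $B=B(n/m)>1$ denotes the solution of
\begin{equation}\label{defB}
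B^2\varphi(B)\log B=n/m .
\end{equation}
It tends to infinity with $n/m$, and $4\le B\le n/m$ once $n\ge n_0m$.

\begin{proposition}\label{prop:tail}
Suppose Assumptions \ref{ass:g} and \ref{ass:w} hold. For $4\le b\le B$,
\[
E\sup_x|M^{b,\infty}(g_x)|\le C\sqrt{nm}\,\Big(\Lambda(\sqrt b,B)^{1/2}+b^{-1/4}\Big).
\]
\end{proposition}

\begin{proof}
Put $b_0=b$ and $b_{j+1}=\min\{b_j^2,B\}$, stopping at the first $J$ with $b_J=B$. Apply \eqref{layer1} to the layers $(b_j,b_{j+1}]$, $j<J$, and \eqref{layer2} to $(B,\infty)$. Let $v_0,\dots,v_J$ be the values of $v$ for these layers. Assumption \ref{ass:w} gives $\sum_j\varphi(b_j)v_j\le nK$.

By the Cauchy--Schwarz inequality, the first terms of \eqref{layer1} and \eqref{layer2} add up to at most
\[
C\sum_{j=0}^J\sqrt{m\lambda(b_j)\,\varphi(b_j)v_j}\le C\Big(nm\sum_{j=0}^J\lambda(b_j)\Big)^{1/2}.
\]
All the intervals $(\sqrt{b_j},b_j)$ lie in $(\sqrt b,B)$, and those with $j<J$ are disjoint. So \eqref{Lfacts} gives $\sum_{j\le J}\lambda(b_j)\le4\Lambda(\sqrt b,B)$.

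The second terms of \eqref{layer1} add up to at most $C\sqrt{nm}\,b^{-1/4}$. For the third terms, note that $t\varpi(1/t)$ is nondecreasing and $\sum_{j\le J}\log b_j\le3\log B$. Together with the last term of \eqref{layer2}, they are therefore bounded by
\[
C\varpi(\tfrac1B)\Big(mB\log B+\frac n{B\varphi(B)}\Big)=2C\sqrt{nm\lambda(B)},
\]
where the equality follows from \eqref{defB}. Finally, $\lambda(B)\le2\Lambda(\sqrt b,B)$.
\end{proof}

We turn to the lower bound. Put $\varpi(0)=\varpi(0+)$ and define a $1$-periodic wave $\chi$ by
\[
\chi(u)=\varpi(\min\{u,\tfrac12-u\})\quad(0\le u<\tfrac12),\qquad\chi(u+\tfrac12)=-\chi(u).
\]
Then $\chi(u)=\operatorname{sgn}(u)\varpi(|u|)$ for $0<|u|\le\frac14$. Let $\mu$ be uniform on $\Theta=\{1,\dots,m\}\times[0,1)$, which may be identified with $[0,m)$. Let $\X=[0,1]^m$ and
\[
H(x,(l,u))=\chi(x_l-u).
\]

\begin{lemma}\label{lem:wave}
We have $\int H(x,\theta)\,\mu(\mathrm d\theta)=0$ for all $x$, and $g=-H$ satisfies Assumption \ref{ass:g}. For $m=1$, so does $g(x,\theta)=(V(x)-H(x,\theta))/2$ whenever $V:[0,1]\to[0,1]$ is $1$-Lipschitz.
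\end{lemma}

\begin{proof}
The integral vanishes because $\chi(u+\frac12)=-\chi(u)$. If $u\ne u'$ lie in the same half-period, subadditivity gives $|\chi(u)-\chi(u')|\le\varpi(|u-u'|)$. Otherwise a point of $\frac12\mathbb Z$ lies between them, and $|\chi(u)|$ and $|\chi(u')|$ are both at most $\varpi(|u-u'|)$. Since $\varpi(r)\ge r$, (G3) follows for both integrands.

The wave is right-continuous, with at most two jumps per period. This gives (G1), with $\X_0$ the set of rational points.

On the $l$th component of $\Theta$, $g$ depends on $x$ only through $x_l$, and its total variation in $x_l$ is at most $4$. Fix a probability measure on this component, and take $N$ values of $x_l$ whose functions are pairwise more than $\varepsilon$ apart in $L_2$. Summing the squared distances between consecutive values gives $(N-1)\varepsilon^2\le2\cdot4$. Thus $(3/\varepsilon)^2$ balls suffice on one component. Apply this to the conditional laws of $\nu$ on the $m$ components and take the product of the nets. This proves (G2).
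\end{proof}

The sampler below undersamples a small cell, so that the weighted count of the cell fluctuates strongly. It observes the sign of this fluctuation and continues on the side of the cell where the fluctuation raises the weighted sum of $H$. The fluctuations at different scales then add in absolute value.

\begin{proposition}\label{prop:search}
Let $N\ge n_0m$, $L=\log(N/m)$ and $k_1=\lfloor\frac25\log_4(N/m)\rfloor$. Let $1\le k_0<k_1$ be an integer, let $0<\sigma\le1$, and suppose that
\[
Q:=\sigma\sum_{k=k_0+1}^{k_1}q(4^k)\ge\frac2L .
\]
Then there are a sampler $\theta_1,\dots,\theta_N$ and a $\G_N$-measurable point $X^*\in[0,4^{-k_0}]^m$ such that, almost surely,
\begin{gather}
E[W_i^2\varphi(W_i)\mid\G_{i-1}]\le1+\sigma,\qquad\int|w_i-1|\dd\mu\le\frac{2\sigma}{\varphi(4^{k_0})},\label{searchw}\\
\sum_{i=1}^NW_iH(X^*,\theta_i)\ge c\sqrt{mNQ}+R.\label{searchgain}
\end{gather}
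Here $ER=0$, and $ER^2\le3N$ if $m=1$.
\end{proposition}

\begin{proof}
\textbf{Step 1: allocation of the sample.} For $k_0<k\le k_1$ put
\[
\varpi_k=\varpi(4^{-k}),\qquad\sigma_k=\sigma/\varphi(4^k),\qquad a_k=\sigma_k4^{-k},\qquad p_k=\sigma_k16^{-k}.
\]
Let $I$ be the set of those $k$ with $\sigma_k\ge L^{-2}$, and let $Q'=\sum_{k\in I}\sigma_k\varpi_k^2$. Since $k_1\le L$, we have $L\ge Q'\ge Q-1/L\ge Q/2$. Set $n_k=\lfloor N\sigma_k\varpi_k^2/Q'\rfloor$ for $k\in I$, and $n_k=0$ otherwise. Then $\sum_kn_k\le N$. For $k\in I$, \eqref{modfacts} and $16^k\le(N/m)^{4/5}$ give
\[
\frac{N\sigma_k\varpi_k^2}{Q'}\cdot\frac{p_k}m\ge c\,(N/m)^{1/5}L^{-6}\ge2,
\]
provided $n_0$ is large. Consequently,
\begin{equation}\label{nk}
n_k\ge\frac{N\sigma_k\varpi_k^2}{2Q'}\qquad\text{and}\qquad\frac{n_kp_k}m\ge1\qquad(k\in I).
\end{equation}

\textbf{Step 2: the sampler.} There is one stage for each $k=k_0+1,\dots,k_1$. Before stage $k$, each component $l$ has a current interval of length $4^{1-k}$. Initially this is $[0,4^{-k_0}]$. Let the cell $C_{kl}$ be the interval of length $a_k$ with the same center. The union of the $m$ cells has $\mu$-measure $a_k$. Stage $k$ draws $n_k$ samples from the density
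\[
\psi=4^{-k}\ \text{ on the cells},\qquad\psi=\frac{1-p_k}{1-a_k}\ \text{ elsewhere}.
\]
Each sample hits $C_{kl}$ with probability $p_k/m$. Let $N_{kl}$ be the number of hits in this stage, and let $D_{kl}=N_{kl}-n_kp_k/m$. Replace the current interval of component $l$ by its last quarter if $D_{kl}>0$, and by its first quarter otherwise. After stage $k_1$, let $X_l^*$ be the left endpoint of the current interval, and draw any remaining samples from $\mu$.

In stage $k$ the weight is $4^k$ on the cells. Elsewhere it is $\hat w_k=(1-a_k)/(1-p_k)\in[1-a_k,1]$. Therefore
\[
\int w_i\varphi(w_i)\dd\mu\le1+a_k4^k\varphi(4^k)=1+\sigma,\qquad\int|w_i-1|\dd\mu\le\sigma_k+a_k\le2\sigma_k .
\]
By \eqref{unbiased}, this proves \eqref{searchw}.

\textbf{Step 3: conditioning on the hits.} Label a sample by $l$ if it hits the $l$th cell of its own stage, and by $0$ otherwise. The conditional law of each label given the past is deterministic. The cells, the weights $W_i$ and $X^*$ are functions of the labels. So the sampler can be generated by first drawing independent labels, and then drawing the positions independently and uniformly from the sets that the labels prescribe. Let $\mathscr L$ be the $\sigma$-field of all labels, and let $\Xi$ be the left side of \eqref{searchgain}. Conditional independence gives
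\begin{equation}\label{condvar}
E\big(\Xi-E[\Xi\mid\mathscr L]\big)^2\le\sum_{i=1}^NEW_i^2\le2N .
\end{equation}

Let $\bar H_{kl}$ be the average of $H(X^*,\cdot)$ over $C_{kl}$, and let $\bar H_{k0}$ be its average over the complement of the cells of stage $k$. Since $H(X^*,\cdot)$ has integral zero,
\begin{equation}\label{zero}
\frac{a_k}m\sum_{l=1}^m\bar H_{kl}+(1-a_k)\bar H_{k0}=0 .
\end{equation}
The samples drawn from $\mu$ contribute nothing to $E[\Xi\mid\mathscr L]$. By \eqref{zero}, stage $k$ contributes
\[
4^k\sum_{l=1}^mN_{kl}\bar H_{kl}+\hat w_k\Big(n_k-\sum_{l=1}^mN_{kl}\Big)\bar H_{k0}=\sum_{l=1}^mD_{kl}\big(4^k\bar H_{kl}-\hat w_k\bar H_{k0}\big).
\]
The distance from $X_l^*$ to any point of $C_{kl}$ lies between $4^{-k}/2$ and $\frac14$. Moreover, $X_l^*$ is to the right of $C_{kl}$ exactly when $D_{kl}>0$. Hence $D_{kl}\bar H_{kl}\ge|D_{kl}|\varpi_k/2$. By \eqref{zero} and \eqref{modfacts}, we also have $|\bar H_{k0}|\le a_k/(1-a_k)\le\frac1{15}\le4^k\varpi_k/4$. It follows that
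\[
E[\Xi\mid\mathscr L]\ge G:=\frac14\sum_{k\in I}\sum_{l=1}^m4^k\varpi_k|D_{kl}| .
\]

\textbf{Step 4: the gain.} For $k\in I$, $D_{kl}$ is a centered binomial variable. By \eqref{nk}, its variance satisfies $s^2\ge n_kp_k/(2m)\ge\frac12$. Its fourth moment is at most $3s^4+s^2\le5s^4$, so H\"older's inequality gives $E|D_{kl}|\ge s/\sqrt5$. Using \eqref{nk} again,
\[
EG\ge c\sum_{k\in I}\sqrt{m\,n_k\sigma_k\varpi_k^2}\ge c\sqrt{mNQ'}\ge c\sqrt{mNQ}.
\]
Thus \eqref{searchgain} holds with $R=(\Xi-E[\Xi\mid\mathscr L])+(G-EG)$. The two terms of $R$ are centered and orthogonal. For $m=1$ the $D_{k1}$ are independent, so $\operatorname{Var}G\le\sum_k16^kn_kp_k\le N$. Together with \eqref{condvar}, this gives $ER^2\le3N$.
\end{proof}

The two propositions lead to matching bounds.

\begin{theorem}\label{thm:rate}
There are $c$, $C$ and $n_0$, depending only on $\varphi$, $\varpi$ and $K$, such that the following hold for all $m\ge1$ and $n\ge n_0m$.

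\noindent(i) Under Assumptions \ref{ass:g} and \ref{ass:w},
\[
E|\vartheta_n-\vartheta|\le E\sup_{x\in\X}|f_n(x)-f(x)|\le C\sqrt{\frac mn\Lambda\Big(\frac nm\Big)} .
\]

\noindent(ii) The integrand $g=-H$ satisfies Assumption \ref{ass:g}, and there is a sampler, depending on $n$, with $E[W_i^2\varphi(W_i)\mid\G_{i-1}]\le2$ for all $i$ and
\[
E[\vartheta-\vartheta_n]\ge c\sqrt{\frac mn\Lambda\Big(\frac nm\Big)} .
\]
\end{theorem}

\begin{proof}
(i) Write $S_n(x)=M^{0,4}(g_x)+M^{4,\infty}(g_x)$. By \eqref{layer1}, the first term contributes at most $C\sqrt{nm}$. For the second, use Proposition \ref{prop:tail} with $b=4$. The claim follows because $B\le n/m$ and $\Lambda(n/m)\ge c$.

(ii) Take $N=n$, $k_0=1$ and $\sigma=1$ in Proposition \ref{prop:search}. For large $n_0$ we have $Q\ge q(16)\ge2/L$. Since $\Lambda(16,t)\ge c\Lambda(t)$ for $t\ge32$, \eqref{Lfacts} gives
\[
Q\ge\Lambda\big(16,(n/m)^{2/5}\big)/\log4\ge c\Lambda(n/m).
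\]
Here $f\equiv0$, so $\vartheta-\vartheta_n\ge-f_n(X^*)$. Now take expectations in \eqref{searchgain}.
\end{proof}

\begin{remark}
The loss already occurs for the weighted empirical distribution function $\frac1n\sum_iW_i\one_{\{\theta_i\le x\}}$ of the uniform law. For $m=1$ and $\varpi\equiv1$, each $H(x,\cdot)$ is a combination of three indicators of half-lines, with coefficients of total absolute value $5$. Thus the worst-case expected Kolmogorov distance has order $\sqrt{\Lambda(n)/n}$. Under the sole condition $E[W_i^2\mid\G_{i-1}]\le2$, this is $\sqrt{\log n/n}$.
\end{remark}

\section{Asymptotics of the Optimal Value: Two Exact Thresholds}\label{sec4}
\subsection{Oscillation Bounds and Concatenated Searches}
A limit law requires the sampler to settle down. We express this as follows.

\begin{assumption}\label{ass:stable}
There is a deterministic $w\in L_1(\mu)$ with $E\int|w_i-w|\dd\mu\to0$.
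\end{assumption}

Let $Y$ be the centered Gaussian process on $\X$ with
\[
E[Y(x)Y(y)]=\int g_xg_y\,w\dd\mu-f(x)f(y).
\]
Put $\omega_n(\delta)=\sup\{|S_n(x)-S_n(y)|:d(x,y)<\delta\}$. By (G1), this supremum may be taken over $\X_0\times\X_0$.

\begin{lemma}\label{lem:osc}
Suppose Assumptions \ref{ass:g} and \ref{ass:w} hold. For $4\le b\le B$ and $0<\delta\le1/b$,
\begin{equation}\label{osc}
\frac{E\omega_n(\delta)}{\sqrt{nm}}\le C\Big(\delta\sqrt{b\log\tfrac1\delta}+b\sqrt{\tfrac mn}\log\tfrac1\delta+\Lambda(\sqrt b,B)^{1/2}+b^{-1/4}\Big).
\end{equation}
If Assumption \ref{ass:stable} also holds, the finite-dimensional distributions of $S_n/\sqrt n$ converge to those of $Y$.
\end{lemma}

\begin{proof}
Split the weights at $b$. Lemma \ref{lem:reject} with $U=2$ bounds the lower layer, and Proposition \ref{prop:tail} bounds the upper one. This gives \eqref{osc}.

Let $h$ be a linear combination of finitely many $g_x$. The martingale differences $W_ih(\theta_i)-\int h\dd\mu$ have conditional variances $\int h^2w_i\dd\mu-(\int h\dd\mu)^2$. These converge in $L_1$ to $\int h^2w\dd\mu-(\int h\dd\mu)^2$. A convergent sequence in $L_1(P\otimes\mu)$ is uniformly integrable, so
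\begin{equation}\label{ui}
\sup_iE[W_i^2\one_{\{W_i>b\}}]=\sup_iE\int w_i\one_{\{w_i>b\}}\dd\mu\to0\qquad(b\to\infty).
\end{equation}
This implies the Lindeberg condition. The martingale CLT \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device finish the proof.
\end{proof}

The next lemma replaces the Delta theorem, and it applies even when the functional CLT fails. Put $\zeta(\varepsilon)=\sup\{d(x,\T):f(x)\le\vartheta+\varepsilon\}$. By compactness and (G1), $\T$ is nonempty and $\zeta(\varepsilon)\to0$ as $\varepsilon\to0$.

\begin{lemma}\label{lem:local}
If $\sup_x|f_n(x)-f(x)|\le\varepsilon/2$ and $\zeta(\varepsilon)<\delta$, then $0\le\inf_\T f_n-\vartheta_n\le\omega_n(\delta)/n$.
\end{lemma}

\begin{proof}
If $f(x)>\vartheta+\varepsilon$, then $f_n(x)>\vartheta+\varepsilon/2\ge\inf_\T f_n$. Otherwise some $y\in\T$ has $d(x,y)<\delta$, and $f_n(x)\ge\vartheta+S_n(x)/n\ge f_n(y)-\omega_n(\delta)/n$.
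\end{proof}

The counterexamples need a single sampler that does not depend on $n$. We obtain it by running searches in consecutive blocks.

\begin{lemma}\label{lem:concat}
Let $m=1$ and let $\mathcal J\subset\mathbb N$ be infinite. For $j\in\mathcal J$, let $k_0(j)$ and $\sigma(j)$ satisfy the hypotheses of Proposition \ref{prop:search} with $N=2^j$, and let $Q_j$ be the corresponding value of $Q$. Let $V:[0,1]\to[0,1]$ be nondecreasing and $1$-Lipschitz, and let it vanish exactly at $0$. Suppose that, along $\mathcal J$,
\[
\sigma(j)/\varphi(4^{k_0(j)})\to0\qquad\text{and}\qquad2^{j/2}V(4^{-k_0(j)})\to0 .
\]
Then $g=(V-H)/2$ has $f=V/2$ and $\T=\{0\}$. Moreover, some sampler satisfies $E[W_i^2\varphi(W_i)\mid\G_{i-1}]\le2$, Assumption \ref{ass:stable} with $w\equiv1$, and
\begin{equation}\label{concat}
\sqrt n(\vartheta_n-\vartheta)\le-c\sqrt{Q_j}+R_n+o_p(1)\qquad(j\in\mathcal J,\ 2^{j+1}\le n<2^{j+2}),
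\end{equation}
where $ER_n=0$ and $ER_n^2\le C$.
\end{lemma}

\begin{proof}
For $j\in\mathcal J$, run the sampler of Proposition \ref{prop:search} on the block $2^j<i\le2^{j+1}$, and call its output $X_j^*$. Use independent blocks, and draw all other samples independently from $\mu$. The claims about the weights follow from \eqref{searchw}. Since $\vartheta=0$ and $\vartheta_n\le f_n(X_j^*)$,
\[
2\sqrt n(\vartheta_n-\vartheta)\le\frac{V(4^{-k_0(j)})}{\sqrt n}\sum_{i\le n}W_i-\frac1{\sqrt n}\sum_{i\le n}W_iH(X_j^*,\theta_i).
\]
The first term is $o_p(1)$, because $EW_i=1$. In the second term, apply \eqref{searchgain} to block $j$, whose length is at least $n/4$. The point $X_j^*$ is independent of all samples outside that block. Given $X_j^*$, the remaining summands are therefore martingale differences with second moments at most $2$. Their sum has mean zero and second moment at most $2n$.
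\end{proof}

\subsection{Main Results}
The first result is the integral test.

\begin{theorem}\label{thm:test}
(i) Let $\Lambda(\infty)<\infty$, and suppose Assumptions \ref{ass:g}, \ref{ass:w} and \ref{ass:stable} hold. Then $\sqrt n(f_n-f)\toD Y$ in $\ell^\infty(\X)$, and
\begin{equation}\label{concl}
\vartheta_n=\inf_{x\in\T}f_n(x)+o_p(n^{-1/2}),\qquad\sqrt n(\vartheta_n-\vartheta)\toD\inf_{x\in\T}Y(x).
\end{equation}

\noindent(ii) Let $\Lambda(\infty)=\infty$. Then there are a problem with $m=1$ and a unique minimizer, and a sampler, which satisfy the same three assumptions with $w\equiv1$ and for which
\[
E[W_i^2\varphi(W_i)\mid\G_{i-1}]\to1\ \text{ a.s.}\qquad\text{and}\qquad\sqrt n(\vartheta_n-\vartheta)\toP-\infty .
\]
The integrand is jointly continuous if $\varpi(0+)=0$.
\end{theorem}

\begin{proof}
(i) In \eqref{osc}, let $n\to\infty$, then $\delta\to0$, and then $b\to\infty$. Since $\Lambda(\sqrt b,\infty)\to0$, we obtain
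\begin{equation}\label{equi}
\lim_{\delta\to0}\limsup_{n\to\infty}E\omega_n(\delta)/\sqrt n=0 .
\end{equation}
The space $(\X,d)$ is totally bounded. So \eqref{equi} and finite-dimensional convergence give weak convergence in $\ell^\infty(\X)$, by \cite[Theorems 1.5.4 and 1.5.7]{VW}. In particular, $\sup_x|f_n(x)-f(x)|\toP0$. Lemma \ref{lem:local} and \eqref{equi} now give the first relation in \eqref{concl}. The second follows by continuous mapping, because $f=\vartheta$ on $\T$.

(ii) By \eqref{Lfacts}, $\sum_kq(4^k)=\infty$. Let $k_1(j)$ be the value of $k_1$ for $N=2^j$ and $m=1$. Choose nondecreasing positive integers $k_0(j)\to\infty$ so slowly that
\begin{equation}\label{Q0}
Q_j^0:=\sum_{k_0(j)<k\le k_1(j)}q(4^k)
\end{equation}
tends to infinity. Let $\mathcal J$ consist of all sufficiently large $j$, and put $\sigma(j)=(Q_j^0)^{-1/2}$. Then $\sigma(j)\to0$ and $Q_j=(Q_j^0)^{1/2}\to\infty$. The function
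\[
V(x)=\sum_{j\ge1}2^{-j}\big(x-4^{-k_0(j)}\big)_+
\]
is nondecreasing and $1$-Lipschitz, vanishes exactly at $0$, and satisfies $V(4^{-k_0(j)})\le2^{-j}$. Lemmas \ref{lem:wave} and \ref{lem:concat} apply, and \eqref{concat} holds for all large $n$. Hence $\sqrt n(\vartheta_n-\vartheta)\toP-\infty$. In block $j$, the conditional moment lies between $1$ and $1+\sigma(j)$, by Jensen's inequality and \eqref{searchw}. Finally, $\chi$ is continuous if $\varpi(0+)=0$.
\end{proof}

The objective in this example may be very flat at its minimizer. We next impose the growth condition

\smallskip
\noindent\textbf{(G4)} $\T=\{\hat x\}$, and $d(x,\hat x)\le A(f(x)-\vartheta)^\gamma$ on $\X$ for some $A,\gamma>0$.
\smallskip

\noindent It holds, for instance, if $f$ has quadratic growth and $x\mapsto g_x$ is H\"older continuous into $L_2(\mu)$. Under (G4), only weights of polynomial size in $n$ can do harm, and the threshold changes.

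\begin{theorem}\label{thm:growth}
(i) Let $\lambda(t)\to0$ as $t\to\infty$. Suppose (G4) and Assumptions \ref{ass:g}, \ref{ass:w} and \ref{ass:stable} hold. Then \eqref{concl} holds, and in particular
\[
\sqrt n(\vartheta_n-\vartheta)\toD\mathcal N\Big(0,\int g_{\hat x}^2\,w\dd\mu-\vartheta^2\Big).
\]

\noindent(ii) Let $\limsup_{t\to\infty}\lambda(t)>0$. Then there are a problem with $\X=[0,1]$ and $f(x)=x^2/4$, and a sampler, which satisfy (G4) and the same three assumptions with $w\equiv1$, such that $\sqrt n(\vartheta_n-\vartheta)$ does not converge in distribution to any centered normal law. If $\lambda(t)\to\infty$, the sampler can be chosen so that $\sqrt n(\vartheta_n-\vartheta)\toP-\infty$.
\end{theorem}

\begin{proof}
(i) Put $\kappa=\min\{\gamma,1\}/4$, $\varepsilon=n^{-1/3}$, $\delta=n^{-\kappa}$ and $b=\min\{n^\kappa,B\}$. By Theorem \ref{thm:rate} and $\Lambda(t)\le\log t$, we have $\sup_x|f_n(x)-f(x)|\le\varepsilon/2$ with probability tending to one. By (G4), $\zeta(\varepsilon)<\delta$ for large $n$.

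Since $b\to\infty$ and $b\le n^\kappa\le n^{1/4}$, the first, second and fourth terms in \eqref{osc} tend to zero. Since $\log B/\log b\le1/\kappa$, we also have
\[
\Lambda(\sqrt b,B)=\int_{\sqrt b}^B\frac{\lambda(t)}{t\log t}\dd t\le\log\frac2\kappa\cdot\sup_{t\ge\sqrt b}\lambda(t)\to0 .
\]
Thus $\omega_n(\delta)=o_p(\sqrt n)$. Lemma \ref{lem:local} gives $\vartheta_n=f_n(\hat x)+o_p(n^{-1/2})$, and Lemma \ref{lem:osc} gives the normal limit.

(ii) Take $V(x)=x^2/2$ and $g=(V-H)/2$. The wave has variation at most $4$ per period, so $\|H(x,\cdot)-H(0,\cdot)\|_2^2\le8x$. Hence (G4) holds with $\gamma=\frac14$.

For $N=2^j$, let $k_0(j)=\lceil\frac3{10}\log_4N\rceil$, and define $Q_j^0$ by \eqref{Q0}. Then $2^{j/2}V(4^{-k_0(j)})\le N^{-1/10}$. For large $j$, the monotonicity of $q$ gives
\begin{equation}\label{Qlambda}
Q_j^0\ge\big(k_1(j)-k_0(j)\big)\,q(N^{2/5})\ge c\lambda(t)\qquad\text{for all }t\in[N^{2/5},(2N)^{2/5}].
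\end{equation}
These intervals cover a half-line. So there is $\eta\in(0,1]$ such that $Q_j^0\ge\eta$ for infinitely many $j$. Let $\mathcal J$ consist of the sufficiently large such $j$, and put $\sigma(j)=\min\{1,1/Q_j^0\}$. Then $Q_j\ge\eta\ge2/\log N$.

We check that $\sigma(j)/\varphi(4^{k_0(j)})\to0$. This is clear if $\varphi$ is unbounded. If $\varphi$ is bounded, then \eqref{modfacts} gives $Q_j^0\ge cj^{1-2\beta}$, so $\sigma(j)\to0$.

Lemma \ref{lem:concat} now applies. Along $n=2^{j+1}$, $j\in\mathcal J$, it provides variables $Z_n=\sqrt n(\vartheta_n-\vartheta)+o_p(1)$ with $Z_n\le R_n-c\sqrt\eta$. For $s>0$, let $[z]_s$ be the projection of $z$ onto $[-s,s]$. This map is nondecreasing and satisfies $[z]_s\le z+z^2/s$. Hence
\[
E[Z_n]_s\le-c\sqrt\eta+C/s .
\]
For a large fixed $s$, the right side is a negative constant. Convergence to a centered normal law would force the left side to tend to zero, so it is impossible.

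If $\lambda(t)\to\infty$, then $Q_j^0\to\infty$ by \eqref{Qlambda}. In that case use all large $j$ with $\sigma(j)=(Q_j^0)^{-1/2}$, and conclude from \eqref{concat}.
\end{proof}

On the scale of powers of the logarithm, the results take a simple form.

\begin{corollary}
Let $\varphi(t)=(1+\log_+t)^\alpha$ and $\varpi(r)=(1+\log\frac1r)^{-\beta}$, where $\alpha\ge0$ and $0\le\beta<\frac12$. For $n\ge n_0m$, the supremum of $E[\vartheta-\vartheta_n]$ under Assumptions \ref{ass:g} and \ref{ass:w} has order
\[
\sqrt{\frac mn}\times\begin{cases}\big(\log\frac nm\big)^{(1-\alpha-2\beta)/2},&\alpha+2\beta<1,\\[2pt]\big(\log\log\frac nm\big)^{1/2},&\alpha+2\beta=1,\\[2pt]1,&\alpha+2\beta>1.\end{cases}
\]
Assumptions \ref{ass:g}, \ref{ass:w} and \ref{ass:stable} imply \eqref{concl} if and only if $\alpha+2\beta>1$. The same is true when (G4) is added.
\end{corollary}

\begin{proof}
Here $q(t)=(1+\log t)^{-\alpha-2\beta}$. Apply Theorems \ref{thm:rate}, \ref{thm:test} and \ref{thm:growth}.
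\end{proof}

The two thresholds differ on a finer scale. Let $\varpi\equiv1$ and let $\varphi(t)$ have order $\log t\,\log\log t$. Then $\lambda(t)\to0$, while $\Lambda(t)$ has order $\log\log\log t$. So \eqref{concl} holds under (G4), but can fail for a unique minimizer without it.

\begin{remark}
Adaptivity is responsible for all these losses. If the $\psi_i$ are deterministic, then the samples are independent. Symmetrize, and apply Dudley's entropy bound conditionally on the sample \cite[Lemma 2.3.6 and Corollary 2.2.8]{VW}. Using (G2) for the measure proportional to $\sum_iW_i^2\one_{\{W_i>b\}}\delta_{\theta_i}$, we get the standard estimate
\[
E\sup_x|M^{b,\infty}(g_x)|\le C\sqrt{m\,v(b,\infty)},\qquad b\ge0 .
\]
For $b=0$ this gives the rate $\sqrt{m/n}$. Under Assumption \ref{ass:stable}, this estimate and \eqref{ui} can replace Proposition \ref{prop:tail} in the proof of \eqref{equi}. Thus \eqref{concl} holds even for $\varphi\equiv\varpi\equiv1$.
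\end{remark}

\begin{remark}
Part (ii) of Theorems \ref{thm:rate} and \ref{thm:test} uses \eqref{rough} only through $\varpi^2(4^{-k})\ge c/k$. Both lower bounds therefore remain valid for $\varpi(r)=(1+\log\frac1r)^{-1/2}$, and then $\Lambda(\infty)=\infty$ for $\varphi\equiv1$. For an exponent $\beta\in(\frac12,1]$, the metric $\varpi(\|x-y\|_\infty)$ has entropy $O(\varepsilon^{-1/\beta})$, so the entropy condition (A6) of \cite[Theorem 4.1]{ZL} is satisfied. Under second moments, the exponent $\frac12$ dictated by that condition is thus optimal, even for one-dimensional integrands of VC type.
\end{remark}

\section{Conclusion}\label{sec5}
For bounded VC-type integrands with a modulus satisfying \eqref{rough}, the function $\varpi^2(1/t)/\varphi(t)$ measures the cost of adaptivity in SAA with AMIS. Its logarithmic integral determines the worst-case rate. For samplers with $L_1$-convergent weight functions, the same integral decides whether the classical limit law of the optimal value is guaranteed. Polynomial growth at a unique minimizer replaces the integral test by a pointwise one.

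The lower bounds concern the estimator \eqref{saa} and samplers built for the purpose. They make no claim about a particular adaptation rule, or about estimators that truncate or recompute the weights. We have not decided whether the integral test remains sufficient for all moduli that violate \eqref{rough}, or for classes that merely have a finite uniform entropy integral.

\end{document}
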